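\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{subthm}{Theorem}[thm]
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{dff}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{There is No Multilinguality Tax Until the Embedding Space is Crowded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multilingual embedding space should preserve the semantics of every language, keep translations together, and still tell all of its points apart. \citet{bafna} showed that $L$ languages can meet these conditions in $D_Z+O(\log L)$ dimensions, where $D_Z$ is the dimensionality of a monolingual concept space, and that $\Omega(\log L)$ dimensions are necessary. They interpreted the second term as a tax paid on top of $D_Z$. We show that the sum can be replaced by a maximum. At a fixed resolution that depends only on that of the concept space, the minimum dimensionality is $\max\{D_Z,\Theta(\log L)\}$, so exponentially many languages fit in no extra dimensions. For $N$ concepts and an arbitrarily small loss of resolution, it is $\max\{D_Z,\Theta(\log NL)\}$. We also identify the constant in $\Theta(\log L)$. Compared with an unconstrained spherical code, perfect multilinguality costs $\frac12\log(3-2/N)$ nats per dimension, up to an error that vanishes at fine resolution. Finally, we locate the resolution at which a tax first appears, up to a constant factor, and construct crowded concept spaces in which every added language, up to a limit set by the resolution, costs exactly one dimension.
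\end{abstract}

\section{Introduction}

Multilingual models of a fixed size tend to get worse as they cover more languages, an effect known as the \emph{curse of multilinguality} \citep{conneau}. \citet{bafna} asked whether the geometry of embedding spaces makes this unavoidable. They call a space \emph{perfect} if every language reproduces the similarity rankings of a reference concept space $Z$, translations are closer to each other than to anything else, and all points are separated at a fixed resolution. Their main theorem says that the minimum dimensionality of a perfect space for $L$ languages is $\Theta(\log L)$. We know of no later improvement.

That theorem holds $Z$ fixed and lets $L$ grow. Its lower bound falls below $D_Z$ unless $L$ is exponential in $D_Z$, and its upper bound always spends new dimensions. For realistic numbers of languages, it therefore leaves open whether any new dimension is needed. Bafna et al.\ argue informally that if $Z$ uses all of its dimensions, the requirement is $D_Z+\Omega(\log L)$, and they call the excess a \emph{multilinguality tax}.

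We determine how the dimensionality depends on $Z$ and $L$ jointly. First, we show that it is the maximum of $D_Z$ and a logarithmic term (Theorem~\ref{thm:main}). The tax is exactly zero for exponentially many languages, so the additive lower bound holds with no constant that is independent of $Z$. In our construction each language is a small rotation of $Z$. Where Bafna et al.\ fit $7000$ languages in $30$ extra dimensions, we fit them in none, at the same resolution, for any $768$-dimensional space of up to $10^{35}$ concepts. Second, we express the constant in $\Theta(\log L)$ through the rate of spherical codes, with an error that vanishes at fine resolution (Theorem~\ref{thm:rate}). Third, we show that our conditions for a zero tax are close to the best possible, and we prove that the tax can be arbitrarily large even when $D_Z$ is far greater than $L$ (Theorem~\ref{thm:tax}).

\section{Background}

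\paragraph{Dimensionality bounds on embedding spaces}
\citet{weller} and \citet{bang26} bound the dimension needed for retrieval with a margin. \citet{bang25} connect aligned pairs of modalities to spherical codes, and accommodate several modalities by appending a modality-dependent vector. The construction of \citet{bafna}, the closest work to ours, likewise appends a language offset to each concept. We reuse their offset construction in Theorem~\ref{thm:rate} and in the upper bound of Theorem~\ref{thm:tax}(c). Relating languages by orthogonal maps is standard for bilingual word embeddings \citep{xing}. Our contribution is to show how many such maps can coexist.

\paragraph{Spherical codes}
Our rotations are chosen greedily, as in the classical existence bound for spherical codes \citep{shannon}. We also use the Bassalygo--Elias averaging argument \citep{bassalygo} and the usual passage from isoperimetry to concentration of measure \citep{flm}. The exponential growth rate of optimal spherical codes is unknown; see \citet{kl} for the classical upper bound. Theorem~\ref{thm:rate} is stated in terms of this rate, so every bound on it carries over.

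\paragraph{Spaces determined by rankings}
Any ranking of distances can be realized near a regular simplex if the dimension is large \citep{bilu}. In the opposite direction, rankings determine a configuration in the limit where its points become dense \citep{arias,coda}. We need exact rigidity for a finite, well-separated set. We obtain it from finite gadgets, in the spirit of the discrete Beckman--Quarles theorems of \citet{tyszka}.

\section{Multilinguality Conditions for Perfect Multilingual Spaces}

We use the conditions of \citet{bafna} without change.

\paragraph{Preliminaries}
There are $N\ge2$ concepts and $L\ge2$ languages. The conditions involve only cosines, so we normalize all embeddings. The concept space $Z=(z_c)$ lies in the unit sphere $S^{D_Z-1}\subset\R^{D_Z}$ and has resolution $\gamma\in[0,1)$, meaning that $\ip{z_c}{z_{c'}}<\gamma$ for $c\ne c'$. A multilingual space $X^L$ assigns a unit vector $x_{c,\ell}$ to concept $c$ in language $\ell$. Its required resolution is $\gamma_X\in(\gamma,1)$. We write
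\[
\delta=\sqrt{2(1-\gamma)},\qquad \eps=\sqrt{2(1-\gamma_X)},\qquad \lambda=\frac{\delta}{\eps}>1,\qquad \tau=\frac{\delta^2-\eps^2}{\delta^2+\eps^2}\in(0,1).
\]
Thus $\delta$ and $\eps$ are the two resolutions expressed as distances, while $\lambda$ and $\tau$ measure how much resolution is given up. A set is \emph{$t$-separated} if all its pairwise distances exceed $t$. Logarithms are natural unless a base is shown.

\begin{dff}[Monolingual structure]
For every language $\ell$ and all concepts $c,c',d,d'$, we have $\ip{z_c}{z_{c'}}\le\ip{z_d}{z_{d'}}$ if and only if $\ip{x_{c,\ell}}{x_{c',\ell}}\le\ip{x_{d,\ell}}{x_{d',\ell}}$.
\end{dff}

\begin{dff}[Cross-lingual alignment]
For all $c\neq c'$ and all languages $\ell,m,n$, we have $\|x_{c,\ell}-x_{c,m}\|<\|x_{c,\ell}-x_{c',n}\|$.
\end{dff}

\paragraph{Non-degeneracy}
The $NL$ points must be $\eps$-separated. A space with all three properties is \emph{perfect}. Once alignment holds, it is enough to check separation between translations of the same concept, since other concepts are farther away.

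\section{Theoretical Cost of Multilinguality for Embedding Space Structure}

\subsection{Defining the multilinguality tax}

Let $D^*=D^*(Z,L,\gamma_X)$ be the least dimensionality of a perfect space. Call $Z$ \emph{minimal} if no family of unit vectors in fewer than $D_Z$ dimensions has the same rankings. This makes precise the assumption that $Z$ needs all of its dimensions. For minimal $Z$, the \emph{tax} is $D^*-D_Z\ge0$.

\subsection{Theorems}

\begin{thm}\label{thm:main}
Let $Z$ be minimal. The following hold with implied constants that depend only on $\gamma$ and $\gamma_X$.
\begin{enumerate}
\item[(a)] If $\eps\le\delta^2/100$, then $D^*=\max\{D_Z,\Theta(\log L)\}$. In particular, $D^*=D_Z$ whenever $L\le(\delta/16)^3\,4^{D_Z}$.
\item[(b)] For every $\gamma_X>\gamma$, we have $D^*=\max\{D_Z,\Theta(\log NL)\}$. If $\lambda>6$, then more precisely
\[
\max\Big\{D_Z,\ \frac{\log NL}{\log(1+2/\eps)}\Big\}\le D^*\le\max\Big\{D_Z,\ 4+\frac{\log NL}{\log(\delta/(6\eps))}\Big\}.
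\]
\end{enumerate}
\end{thm}

The ratio of the two denominators in (b) tends to $1$ as $\eps\to0$ with $\delta$ fixed. Part (b) also covers every $\gamma_X>\gamma$, whereas the construction of Bafna et al.\ guarantees only resolutions $\gamma_X\ge(1+\gamma)/2$. The proof has two halves. We begin with \emph{sufficient} dimensionality, for which $Z$ need not be minimal.

\begin{subthm}\label{thm:suff}
Let $D\ge D_Z$ be an integer, and regard $Z$ as a subset of $\R^D$. Suppose that
\[
\text{(i)}\quad \lambda>6\ \text{ and }\ NL\le(\lambda/6)^{D-3},\qquad\text{or}\qquad\text{(ii)}\quad D\ge2+400\,\tau^{-2}\log NL.
\]
Then there are rotations $R_1,\dots,R_L$ of $\R^D$ such that $x_{c,\ell}=R_\ell z_c$ is a perfect space.
\end{subthm}

The matching \emph{necessary} dimensionality comes from a packing argument like that of Bafna et al., applied to all $NL$ points.

\begin{subthm}\label{thm:nec}
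If $Z$ is minimal, every perfect space in $\R^D$ has $D\ge D_Z$ and $NL\le(1+2/\eps)^D$.
\end{subthm}

These give Theorem~\ref{thm:main}(b) and the lower bound in (a). For the upper bound in (a), take any $D\ge D_Z$ with $L\le(\delta/16)^34^D$. Packing gives $N\le(1+2/\delta)^D\le(4/\delta)^D$, and $\lambda/6\ge16/\delta$. Hence $NL\le(16/\delta)^{D-3}\le(\lambda/6)^{D-3}$, and case (i) applies.

Next we fix $Z$ and let $L\to\infty$, as Bafna et al.\ do. Put $\theta=\arccos\gamma_X$. Let $A(D)$ be the largest size of an $\eps$-separated subset of $S^{D-1}$, and let $\overline E$ and $\underline E$ be the upper and lower limits of $\frac1D\log A(D)$.

\begin{thm}\label{thm:rate}
For every $Z$ and every $\gamma_X>\gamma$ with $\theta\le\pi/6$,
\[
0\ \le\ \limsup_{L\to\infty}\frac{\log L}{D^*}-\Big(\overline E-\frac12\log\Big(3-\frac2N\Big)\Big)\ \le\ \sqrt2\,\theta .
\]
The same holds with $\liminf$ and $\underline E$.
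\end{thm}

At fine resolution, then, the constant depends on $Z$ only through $N$, up to a vanishing error. The whole cost of the multilinguality conditions is a factor of about $\sqrt{3-2/N}<\sqrt3$ per dimension in the number of languages.

Our last theorem shows when a tax must be paid.

\begin{thm}\label{thm:tax}
Fix $\eps<\delta\le1/20$. All concept spaces below are minimal and have resolution $\gamma$.
\begin{enumerate}
\item[(a)] If $\eps\ge20\delta^2$, then for every large odd $D$ there is a $Z$ with $D_Z=D$ and $N\le(9\lambda)^D$ whose tax is positive already for $L=2$.
\item[(b)] For every large $D$ there is a $Z$ with $D_Z=D$ and $N=O(D^2)$ for which a zero tax requires $L\le(1+4\lambda)^D$. If $\tau\le1/5$, it also requires $\log L\le C\tau^2\log(1/\tau)D$, where $C$ is an absolute constant.
\item[(c)] If $\eps^2=\delta^2(1-\delta)$, there are spaces $Z$ with arbitrarily large $D_Z$ such that
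\[
D^*=D_Z+L-1\qquad\text{for all } 2\le L\le \frac{1}{10\sqrt\delta}.
\]
\end{enumerate}
\end{thm}

Theorems~\ref{thm:main}(a) and~\ref{thm:tax}(a) place the threshold for a zero tax on all high-dimensional concept spaces between $\eps=\delta^2/100$ and $\eps=20\delta^2$. In terms of cosines, it lies at $1-\gamma_X\asymp(1-\gamma)^2$. Parts (a) and (b) also show that the base $\lambda/6$ in Theorem~\ref{thm:suff} has the right order for both $N$ and $L$, and that the factor $\tau^{-2}$ is optimal up to a logarithm.

\subsection{Proof of Theorem~\ref{thm:suff}}

\paragraph{Multilingual space construction}
Let $J_0$ be the block-diagonal $D\times D$ matrix with $\lfloor D/2\rfloor$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, followed by a zero block if $D$ is odd. For a Haar-random orthogonal $Q$, put $J=QJ_0Q^\top$. Put $v=Qe_D$ if $D$ is odd and $v=0$ otherwise. Given an angle $\alpha\in(0,\pi/2)$, write $a=\cos\alpha$ and $b=\sin\alpha$, and define the random rotation
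\[
R=\exp(\alpha J)=aI+bJ+(1-a)vv^\top .
\]
We choose $R_1,\dots,R_L$ one at a time from this distribution. Rotations preserve cosines, so monolingual structure holds automatically.

For a unit vector $z$, let $q=\ip vz^2$. Then $Jz$ is orthogonal to $z$ and $v$, and
\begin{equation}\label{eq:rot}
\|Jz\|^2=1-q,\qquad \ip{Rz}{z}=a+(1-a)q\ge a .
\end{equation}
The law of $(J,v)$ is invariant under orthogonal changes of basis that fix $z$. So, given $q$, both $Jz$ and the projection of $Rz$ onto $z^\perp$ have uniformly distributed directions in $z^\perp$.

\begin{lmm}\label{lem:collide}
Let $D\ge4$. For every unit vector $z$ and every $p\in\R^D$, the probability that $\|Rz-p\|\le\eps$ is at most $(3\eps/(2b))^{D-2}$. If $D$ is even, it is at most $(\eps/b)^{D-2}$.
\end{lmm}

\begin{proof}
Given $q$, the projection of $Rz$ onto $z^\perp$ is uniform on a sphere of radius $r$, where \eqref{eq:rot} gives
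\[
r^2=(1-a)(1-q)\big(1+a+(1-a)q\big)\ge b^2(1-q).
\]
A ball of radius $\eps<r$ meets this sphere inside a cap of angular radius $\arcsin(\eps/r)$. By the cap bound \eqref{eq:cap} of Appendix~\ref{app:caps}, the conditional probability is at most $(\eps/r)^{D-2}$. This bound is trivial when $\eps\ge r$. For even $D$ we have $q=0$ and are done.

For odd $D$, the variable $\ip vz$ has density $(1-x^2)^{(D-3)/2}/I_D$ on $[-1,1]$, where $I_D$ is the normalizing integral. Therefore $\mathbb E(1-q)^{-(D-2)/2}=\pi/I_D$. Since $I_5=4/3$ and $I_{D+2}=I_D(D-1)/D$, induction gives $\pi/I_D\le(3/2)^{D-2}$.
\end{proof}

\begin{lmm}\label{lem:casei}
In case (i), the rotations can be chosen so that $X^L$ is aligned and non-degenerate.
\end{lmm}

\begin{proof}
The hypothesis forces $D\ge4$. Let $\varphi=\arccos\gamma$ and $\alpha=\varphi/4$. By \eqref{eq:rot}, each rotation moves each point through an angle of at most $\alpha$. Two translations of one concept are thus at angle at most $\varphi/2$. Points of different concepts are at angle greater than $\varphi-2\alpha=\varphi/2$. So every choice of rotations is aligned.

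When we draw $R_\ell$, we must avoid the events $\|R_\ell z_c-x_{c,m}\|\le\eps$ for all $c$ and all $m<\ell$. There are fewer than $NL$ of them. Since $b\ge\frac12\sin(\varphi/2)=\delta/4$, Lemma~\ref{lem:collide} bounds the probability of each by $(6/\lambda)^{D-2}\le1/(NL)$. A suitable $R_\ell$ therefore exists.
\end{proof}

When $\gamma_X$ is close to $\gamma$, the triangle inequality is too wasteful. We use instead that the displacements can be made nearly orthogonal.

\begin{lmm}
In case (ii), the rotations can be chosen so that $X^L$ is aligned and non-degenerate.
\end{lmm}

\begin{proof}
Choose $\alpha$ so that $a^2=(\gamma+\gamma_X)/2$. Then
\begin{equation}\label{eq:par}
\delta^2=2b^2(1+\tau),\qquad\eps^2=2b^2(1-\tau),\qquad a^2\delta^2\ge\gamma_X(1-\gamma)\ge\gamma_X-\gamma=2b^2\tau .
\end{equation}
Write $R_\ell z_c=az_c+bu_{c,\ell}$, where $u_{c,\ell}=J_\ell z_c+\frac{1-a}{b}\ip{v_\ell}{z_c}v_\ell$. As $1-a\le b$, we have $1-\ip{v_\ell}{z_c}^2\le\|u_{c,\ell}\|^2\le1$.

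When we draw $R_\ell$, we require for every $c$ that
\[
|\ip{v_\ell}{z_c}|\le\tau/10\qquad\text{and}\qquad|\ip{J_\ell z_c}{w}|\le\tau/10 .
\]
Here $w$ ranges over the unit vectors in the directions $z_c-z_{c'}$ with $c'\ne c$, and over all $u_{c',m}$ with $m<\ell$. These are at most $N^2L$ requirements. By \eqref{eq:tail}, each fails with probability at most $\exp(-\tau^2(D-2)/200)\le(NL)^{-2}$. So they can be met together.

They imply $|\ip{u_{c,\ell}}w|\le\tau/5$ for each such $w$, and $\|u_{c,\ell}\|^2\ge1-\tau^2/100$. Consequently, for $\ell\ne m$ and any $c,c'$,
\begin{equation}\label{eq:u}
2-0.42\tau\le\|u_{c,\ell}-u_{c',m}\|^2\le2+0.4\tau .
\end{equation}
By \eqref{eq:par} and \eqref{eq:u}, the squared distance between two translations is greater than $\eps^2$ and at most $b^2(2+0.4\tau)$. It remains to show that different concepts are farther apart than this.

Within one language, their squared distance exceeds $\delta^2=b^2(2+2\tau)$. For $c\ne c'$ and $\ell\ne m$, put $\xi=a\|z_c-z_{c'}\|/b$. Then $\xi>\sqrt{2\tau}$ by \eqref{eq:par}, and expanding the square gives
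\[
\frac{\|x_{c,\ell}-x_{c',m}\|^2}{b^2}\ge\xi(\xi-0.8\tau)+2-0.42\tau\ge(2-0.8\sqrt2)\tau+2-0.42\tau>2+0.4\tau.\qedhere
\]
\end{proof}

\paragraph{Fitting 7000 languages in no extra dimensions}
The example of \citet{bafna} has $\gamma=0.9$ and reaches $\gamma_X=0.995$ using $30$ new dimensions. For these values, $\eps=0.1$ and $b=\sin(\varphi/4)>0.1125$. For even $D\ge4$, the proof of Lemma~\ref{lem:casei} with the second bound of Lemma~\ref{lem:collide} succeeds whenever $NL\le1.125^{D-2}$. So $7000$ languages fit inside any concept space of this resolution with $D_Z=384$ and $N\le10^{15}$, or with $D_Z=768$ and $N\le10^{35}$.

\subsection{Proof of Theorem~\ref{thm:nec}}

\begin{proof}
A single language already realizes the rankings of $Z$, so $D\ge D_Z$. The balls of radius $\eps/2$ about the $NL$ points are disjoint and lie in a ball of radius $1+\eps/2$. Comparing volumes gives the second bound.
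\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $K(D)$ be the largest number of languages in a perfect space in $\R^D$. We write $\sigma$ for normalized spherical measure, $\sigma_D(\beta)$ for the measure of a cap of angular radius $\beta$ in $S^{D-1}$, and $S^{+t}$ for the set of points within angle $t$ of a set $S$. Define $\beta_N\in(0,\pi/4]$ by
\[
2\tan\beta_N=\sqrt{\frac{2N}{N-1}},\qquad\text{so that}\qquad\log\sin\beta_N=-\frac12\log\Big(3-\frac2N\Big).
\]
The length $2\tan\beta_N$ is the edge of a regular simplex of $N$ unit vectors centered at the origin.

\begin{lmm}\label{lem:rlow}
For $0<\beta<\beta_N$ and $n\ge2$, we have $K(n+N+D_Z)\ge A(n)\sigma_n(\beta)$ whenever the right side is at least $2$.
\end{lmm}

\begin{proof}
Let $(s_c)$ be such a simplex in $\R^{N-1}$, and put $z'_c=\sqrt{1-\kappa}\,s_c\oplus\sqrt\kappa\,z_c$. This family has the rankings of $Z$, and it is $2\tan\beta$-separated if $\kappa>0$ is small.

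By averaging over rotations, some cap of radius $\beta$ contains at least $A(n)\sigma_n(\beta)$ points of an optimal $\eps$-separated set in $S^{n-1}$. The cap lies in a Euclidean ball of radius $\sin\beta$. Move the center of that ball to the origin, and append one coordinate to bring each point to norm $\sin\beta$. This gives $\eps$-separated offsets $w_\ell\in\R^{n+1}$.

Set $x_{c,\ell}=(\cos\beta)z'_c\oplus w_\ell$. Each language has the rankings of $Z$. Translations are at distances in $(\eps,2\sin\beta]$, and different concepts are more than $2\cos\beta\tan\beta=2\sin\beta$ apart.
\end{proof}

\begin{lmm}\label{lem:rup}
Let $0<s<\pi/4-\theta$ and $\beta=\beta_N+\theta+s$. If $\cos^{D-1}s<2/N$, then $K(D)\le2A(D)\sigma_D(\beta)$.
\end{lmm}

\begin{proof}
We first show that every $\eps$-separated $S\subset S^{D-1}$ satisfies
\begin{equation}\label{eq:density}
|S|\le A(D)\,\sigma(S^{+\theta}).
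\end{equation}
Let $P$ be a random rotation of an optimal $\eps$-separated set. Then $S\cup(P\setminus S^{+\theta})$ is $\eps$-separated, so $|S|\le|P\cap S^{+\theta}|$. Taking expectations proves \eqref{eq:density}.

Now suppose that a perfect space has $L>2A(D)\sigma_D(\beta)$. Call $x_{c,\ell}$ \emph{peripheral} if one of its translations is at angle greater than $2(\beta-\theta)$ from it. For each $c$, the $\theta$-neighborhood of the non-peripheral points has angular diameter at most $2\beta$, and hence measure at most $\sigma_D(\beta)$ (Appendix~\ref{app:caps}). By \eqref{eq:density}, there are at most $A(D)\sigma_D(\beta)$ such points. The set $H_c$ of peripheral points is therefore larger than this, and \eqref{eq:density} gives $\sigma(H_c^{+\theta})>\sigma_D(\beta)$.

Enlarge this neighborhood by a further angle $\pi/2-\beta+s$. The isoperimetric inequality and \eqref{eq:cap} give
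\[
\sigma\big(H_c^{+(\pi/2-\beta_N)}\big)\ge\sigma_D(\pi/2+s)\ge1-\tfrac12\cos^{D-1}s>1-\tfrac1N .
\]
These $N$ sets thus have a common point. So there are points $h_c\in H_c$, one for each concept, in a single cap of radius $\pi/2-\beta_N$. That cap lies in a Euclidean ball of radius $\cos\beta_N$, whence $\sum_{c<c'}\|h_c-h_{c'}\|^2\le N^2\cos^2\beta_N$.

Some pair therefore has $\|h_c-h_{c'}\|\le2\tan\beta_N\cos\beta_N=2\sin\beta_N$. Its angle is at most $2\beta_N<2(\beta-\theta)$. Since $h_c$ is peripheral, this contradicts alignment.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Applying \eqref{eq:density} to a single point gives $\underline E\ge-\log\sin\theta\ge\log2>\frac12\log3$. So Lemma~\ref{lem:rlow} applies for large $n$ and $\beta$ near $\beta_N$, and $K(D)\to\infty$. Letting $\beta\uparrow\beta_N$ in Lemma~\ref{lem:rlow} and $s\downarrow0$ in Lemma~\ref{lem:rup}, we obtain
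\[
\overline E+\log\sin\beta_N\le\limsup_{D\to\infty}\frac{\log K(D)}D\le\overline E+\log\sin(\beta_N+\theta),
\]
and likewise for the lower limits. By concavity of $\log\sin$, the two sides differ by at most $\theta\cot\beta_N\le\sqrt2\,\theta$.

Finally, $(\log L)/D^*$ has the same upper and lower limits as $(\log K(D))/D$. One direction follows from $K(D^*-1)<L\le K(D^*)$. The other follows by taking $L=K(D)$ for the upper limit and $L=K(D)+1$ for the lower limit.
\end{proof}

\section{Concept Spaces that Force a Tax}

We now prove Theorem~\ref{thm:tax}. The conditions allow a language to distort $Z$ nonlinearly, so we need concept spaces in which this is impossible. We also give selected concepts a close neighbor, which limits how far their translations can move. Appendix~\ref{app:rigid} constructs such spaces.

\begin{lmm}\label{lem:crowd}
Fix $\eps<\delta\le1/20$, $\eta\in(0,1]$ and $\rho\in[5\delta,1/4]$. For every large $D$ there are a minimal, $\delta$-separated $Z\subset S^{D-1}$ with $N\le2(1+2/\rho)^D+O(D^2)$ and a subset $P\subset Z$ with the following properties.
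\begin{enumerate}
\item[(1)] Every unit vector is within distance $1.05\rho$ of $P$.
\item[(2)] In every perfect space in $\R^n$ with $n\le1.1D$, the embedding of $p\in P$ in language $\ell$ is $x_\ell(p)=w_\ell+a_\ell Q_\ell p$. Here $Q_\ell:\R^D\to\R^n$ is a linear isometry, $w_\ell$ is orthogonal to its range, $a_\ell>0$, and $a_\ell^2+\|w_\ell\|^2=1$.
\item[(3)] In every such space, $\eps<\|x_\ell(p)-x_m(p)\|<a_\ell(1+\eta)\delta$ for $p\in P$ and $\ell\ne m$.
\end{enumerate}
If (1) is replaced by the requirement that $P$ be nonempty, we can take $N=O(D^2)$.
\end{lmm}

\paragraph{A second language can cost a dimension}
\begin{proof}[Proof of Theorem~\ref{thm:tax}(a)]
Take $\eta=1$ and $\rho=1/(4\lambda)$, which lies in $[5\delta,1/4]$. Then $N\le(9\lambda)^D$ for large $D$. Suppose that two languages fit in $\R^D$. Then $w_\ell=0$ and $a_\ell=1$, and the orthogonal matrix $R=Q_1^\top Q_2$ satisfies $\eps<\|(R-I)p\|<2\delta$ on $P$.

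By (1), the operator norm satisfies $\|R-I\|\le2\delta+1.05\rho\|R-I\|$, so $\|R-I\|\le3\delta<2$. Since $D$ is odd, $R$ has a real eigenvalue. It cannot be $-1$, so $R$ fixes a unit vector. A point $p\in P$ within $1.05\rho$ of that vector has $\|(R-I)p\|\le3.15\,\delta\rho<\eps$, a contradiction.
\end{proof}

\paragraph{Too many languages cost a dimension}
We use the following rank bound \citep[Theorem~9.3]{alon}. An $L\times L$ real matrix with unit diagonal and off-diagonal entries of absolute value at most $t$, where $L^{-1/2}\le t<1/2$, has rank $\Omega\big(\log L/(t^2\log(1/t))\big)$.

\begin{proof}[Proof of Theorem~\ref{thm:tax}(b)]
Use the space with $N=O(D^2)$ and $(1+\eta)^2=(1+2\tau)/(1+\tau)$. Suppose the tax is zero, and fix $p\in P$. By (3), the points $x_\ell(p)$ are $\eps$-separated and lie in a ball of radius $2\delta$. Comparing volumes gives $L\le(1+4\lambda)^D$.

The matrix with entries $1-2\|x_\ell(p)-x_m(p)\|^2/(\delta^2+\eps^2)$ has rank at most $D+1$ and unit diagonal. By (3), its other entries lie in $[-2\tau,\tau]$. If $L\ge1/(4\tau^2)$, the rank bound with $t=2\tau$ gives the second claim. For smaller $L$, the claim holds because $D$ is large.
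\end{proof}

\paragraph{Every language can cost a dimension}
A bilinear map is \emph{nonsingular} if it vanishes only when one of its arguments is zero. We use the Hopf--Stiefel theorem \citep{hopf,stiefel}: if there is a nonsingular bilinear map $\R^h\times\R^D\to\R^k$, then $\binom ki$ is even for all $i$ with $k-D<i<h$.

\begin{proof}[Proof of Theorem~\ref{thm:tax}(c)]
Take $\eta=\delta$ and $\rho=5\delta$. Choose $j$ with $2^j\ge1/(10\sqrt\delta)$ and a large $D\equiv1\pmod{2^j}$. Fix $L$ in the stated range, so that $L\le 2^j$ and $\delta\le1/(100L^2)$.

\emph{Upper bound.} Let $(s_\ell)$ be a centered regular simplex in $\R^{L-1}$ with squared edge $\delta^2(1-\delta^2/2)$, which exceeds $\eps^2$. Its squared circumradius $b^2$ is less than $\delta^2/2$. In the space $x_{c,\ell}=\sqrt{1-b^2}\,z_c\oplus s_\ell$, different concepts have squared distance greater than $(1-b^2)\delta^2$, which exceeds the squared edge. So this space is perfect, and $D^*\le D+L-1$.

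For the lower bound, suppose there is a perfect space in $\R^n$ with $n=D+L-2\le1.1D$. Write $B_\ell=a_\ell Q_\ell$. The formula $x_\ell(z)=w_\ell+B_\ell z$ defines a unit vector for every unit vector $z$. By (3), $a_\ell^2\ge(1-\delta)/(1+\delta)^2\ge1-3\delta$, so $\|w_\ell\|^2\le3\delta$.

\emph{Step 1: translations form a nearly regular simplex at every $z$.} Fix $\ell\neq m$ and put $T=x_\ell-x_m$. By (3), $\|T(p)\|$ is within $\delta^2$ of $\delta$ for $p\in P$. Since $T(z)-T(-z)=2(B_\ell-B_m)z$, property (1) gives
\[
\|B_\ell-B_m\|\le\max_{\|z\|=1}\|T(z)\|\le1.05\delta+5.25\delta\,\|B_\ell-B_m\| .
\]
Hence $\|B_\ell-B_m\|\le1.5\delta$. Using (1) again, $\|T(z)\|$ is within $9\delta^2$ of $\delta$ for every unit $z$.

The Gram matrix of $x_1(z),\dots,x_L(z)$ is therefore within $12\delta^3$, entry by entry, of
\[
G=\tfrac{\delta^2}2I+\big(1-\tfrac{\delta^2}2\big)\mathbf 1\mathbf 1^\top\succeq\tfrac{\delta^2}2I .
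\]
For $y\in\R^L$, write $Wy=\sum_\ell y_\ell w_\ell$, $B(y)=\sum_\ell y_\ell B_\ell$ and $\|y\|_G^2=y^\top Gy$. With $\zeta=24L\delta$, we get for every unit $z$
\begin{equation}\label{eq:frame}
(1-\zeta)\|y\|_G^2\le\|Wy+B(y)z\|^2\le(1+\zeta)\|y\|_G^2 .
\end{equation}
Averaging over $z$ and $-z$ also gives
\begin{equation}\label{eq:avg}
\|Wy\|^2+\|B(y)z\|^2\le(1+\zeta)\|y\|_G^2 .
\end{equation}

\emph{Step 2: separating offsets from linear parts.} Diagonalize the form $\|Wy\|^2$ in a $G$-orthonormal basis, with eigenvalues $0\le\mu_1\le\dots\le\mu_L$. Since $G_{11}=1$, we have $\mu_1\le\|w_1\|^2\le1/2$. Set $\mu_{L+1}=1$. By telescoping, some $h\in\{1,\dots,L\}$ has $\mu_{h+1}-\mu_h\ge1/(2L)$. Let $Y_1$ be the span of the first $h$ basis vectors and $Y_2$ the span of the others.

We claim that $B(y_1)z+Wy_2\ne0$ whenever $0\ne y_1\in Y_1$, $y_2\in Y_2$ and $\|z\|=1$. Otherwise, $y=y_1+y_2$ satisfies $Wy+B(y)z=Wy_1+B(y_2)z$. We have $\|Wy_1\|^2\le\mu_h\|y_1\|_G^2$, and \eqref{eq:avg} gives $\|B(y_2)z\|^2\le(1+\zeta-\mu_{h+1})\|y_2\|_G^2$. By \eqref{eq:frame} and Cauchy--Schwarz,
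\[
1-\zeta\le\mu_h+1+\zeta-\mu_{h+1}.
\]
This gives $1/(2L)\le2\zeta\le0.48/L$, which is false.

\emph{Step 3: the obstruction.} Since $\mu_{h+1}>0$, the space $WY_2$ has dimension $L-h$. Its orthogonal complement has dimension $k=D+h-2$. Let $\Pi$ be the projection onto that complement. By Step 2, $(y_1,z)\mapsto\Pi B(y_1)z$ is a nonsingular bilinear map $\R^h\times\R^D\to\R^k$.

For $h=1$ this is impossible, since $k<D$. For $h\geq2$, the Hopf--Stiefel theorem says that $\binom{(D-1)+(h-1)}{h-1}$ is even. But $2^j$ divides $D-1$ and $h-1<2^j$, so this coefficient is odd by Lucas' theorem.
\end{proof}

\section{Conclusion}

Languages need not have dimensions of their own. The dimensionality of a perfect multilingual space is the larger of the monolingual dimensionality and a logarithmic term, and at realistic sizes the monolingual dimensionality is the larger one. A tax can arise only when the number of concept--language pairs is exponential in the dimension, at a rate set by the two resolutions. In such crowded spaces, a few languages can each cost a full dimension. In the limit of many languages and fine resolution, the multilinguality conditions cost less than $\frac12\log3$ nats per dimension.

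\section*{Limitations}

\paragraph{Remaining gaps}
Theorem~\ref{thm:tax}(c) covers only $L\le1/(10\sqrt\delta)$. We do not know whether, at one fixed pair of resolutions, the tax can be unbounded while $\log L=o(D_Z)$. Theorem~\ref{thm:tax}(a) concerns odd dimensions. Theorem~\ref{thm:rate} leaves an error of $\sqrt2\,\theta$, and its construction uses more than $N$ dimensions, so it is a statement about the limit only. We have not optimized the numerical constants.

\paragraph{Scope}
As in \citet{bafna}, all languages share one finite concept set and one ranking, and alignment is required without a margin. Our results concern the existence of embeddings. We ran no experiments and make no claim about what training finds.

\appendix
\section{Proof details}

\subsection{Spherical cap bounds}\label{app:caps}

This section collects standard facts. For $n\ge2$, the measure $\sigma_n(\beta)$ is proportional to $\int_0^\beta\sin^{n-2}t\,dt$. For $\beta\le\pi/2$, the substitution $\sin t=\sin\beta\sin u$ has $dt\le\sin\beta\,du$, so
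\begin{equation}\label{eq:cap}
\sigma_n(\beta)\le\tfrac12\sin^{n-1}\beta .
\end{equation}
Restricting the integral to $[\beta-1/n,\beta]$ shows that $\frac1n\log\sigma_n(\beta)\to\log\sin\beta$ for fixed $\beta\in(0,\pi/2]$. If $u$ is uniform on $S^{n-1}$, $\|w\|\le1$ and $0<t<1$, then \eqref{eq:cap} gives
\begin{equation}\label{eq:tail}
\Pr\big(|\ip uw|>t\big)\le(1-t^2)^{(n-1)/2}\le e^{-t^2(n-1)/2}.
\end{equation}

The isoperimetric inequality of L\'evy and Schmidt \citep[see][]{flm} states that a closed set $S\subset S^{n-1}$ with $\sigma(S)\ge\sigma_n(\beta)$, where $\beta>0$, has $\sigma(S^{+t})\ge\sigma_n(\beta+t)$ whenever $\beta+t\le\pi$. It follows that a closed set of angular diameter at most $2\beta<\pi$ has measure at most $\sigma_n(\beta)$. Otherwise, for $t$ slightly below $\pi/2-\beta$, the sets $S^{+t}$ and $-S^{+t}$ would be disjoint and would each have measure greater than $1/2$.

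\subsection{Rigid and crowded concept spaces}\label{app:rigid}

For a multiple $M$ of $4$, let $\Gamma_M$ be the set of unit vectors in $\R^D$ whose squared coordinates are multiples of $1/M$. Every unit vector is within $\sqrt{D/M}$ of $\Gamma_M$. To see this, round the squared coordinates up or down so that they still sum to $1$, keep the signs, and use $|\sqrt s-\sqrt t|^2\le|s-t|$.

\begin{lmm}\label{lem:rigid}
Let $\delta\le1/20$ and $D\ge40$. Let $Z_0\subset\Gamma_M$ be $\delta$-separated and contain $\pm e_1,\dots,\pm e_D$, and suppose that $2D(|Z_0|+4MD)\delta^{D-1}<1$. Then $Z_0$ extends to a $\delta$-separated $Z\subset S^{D-1}$ with $|Z|\le|Z_0|+4MD$ and the following property. If unit vectors $(x_z)_{z\in Z}$ in $\R^n$, with $n\le1.1D$, have the rankings of $Z$, then
\[
x_z=w+aQz\qquad\text{for all }z\in Z_0,
\]
where $Q:\R^D\to\R^n$ is a linear isometry, $Q^\top w=0$, $a>0$ and $a^2+\|w\|^2=1$. In particular, $Z$ is minimal.
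\end{lmm}

\paragraph{Proof sketch}
Ties in the rankings make each new cosine a function of the old cosine. We add many orthogonal copies of small linearly dependent configurations. There is no room for all the copies to become independent, and the surviving dependencies force the function to be affine.

\begin{proof}
Let $p\in\R^4$ be a unit vector with all $|p_i|<\gamma$. The \emph{gadget} of $p$ consists of $k=\lfloor D/4\rfloor$ copies of $\{e_1,e_2,e_3,e_4,p\}$, placed in mutually orthogonal subspaces of $\R^D$. It is $\delta$-separated. For each integer $j\ge0$ with $(j+1)/M<\gamma^2$, we use the gadgets of the three vectors
\begin{equation}\label{eq:gadget}
\Big(\sqrt{\tfrac jM},\sqrt{\tfrac1M},r,r\Big),\qquad\Big(\pm\sqrt{\tfrac{j+1}M},0,r,r\Big),\qquad\text{where } r^2=\tfrac12\big(1-\tfrac{j+1}M\big)<\gamma^2 .
\end{equation}
Together they have at most $4MD$ points, and each has at most $2D$. Add them to $Z_0$ one at a time, each under a Haar-random rotation. By \eqref{eq:cap}, a given new point falls within $\delta$ of a given old point with probability at most $\delta^{D-1}$. The hypothesis and a union bound let us keep the set $\delta$-separated at every step. Call the result $Z$.

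If $(x_z)$ has the rankings of $Z$, then $\ip{x_z}{x_{z'}}=f(\ip z{z'})$ for a strictly increasing function $f$ on the inner products of $Z$, with $f(1)=1$. Put $\kappa=f(0)<1$ and $g=(f-\kappa)/(1-\kappa)$. Then $g(0)=0$ and $g(1)=1$, and the matrix $[g(\ip z{z'})]$ has rank at most $n+1$.

On the gadget of $p$, this matrix is block diagonal with $k$ identical $5\times5$ blocks, each of determinant $1-\sum_ig(p_i)^2$. Since $5k>n+1$, we must have $\sum_ig(p_i)^2=1$. Comparing the vectors in \eqref{eq:gadget} gives
\[
g\Big(\pm\sqrt{\tfrac{j+1}M}\Big)^2=g\Big(\sqrt{\tfrac jM}\Big)^2+g\Big(\sqrt{\tfrac1M}\Big)^2 .
\]
By induction and monotonicity, there is a $\mu>0$ such that $g(t)=\mu t$ whenever $Mt^2\in\mathbb Z$ and $|t|<\gamma$. The vector $(1/\sqrt2,0,1/2,1/2)$ occurs in \eqref{eq:gadget} for $j+1=M/2$, so $\mu=1$. On the points $\pm e_i$, the matrix consists of $D$ identical $2\times2$ blocks. Since $2D>n+1$, these are singular too, so $g(-1)=-1$.

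A point of $Z_0$ other than the $\pm e_i$ is separated from all of them, so its coordinates are less than $\gamma$ in absolute value. Hence $\ip{x_z}{x_{\pm e_i}}=\kappa\pm(1-\kappa)z_i$ for every $z\in Z_0$. Put $a=\sqrt{1-\kappa}$, $w_i=(x_{e_i}+x_{-e_i})/2$ and $q_i=(x_{e_i}-x_{-e_i})/(2a)$. Then
\[
\ip{x_z}{w_i}=\kappa,\qquad\ip{x_z}{q_i}=az_i\qquad(z\in Z_0).
\]
Taking $z=\pm e_j$ shows that the $q_i$ are orthonormal, that $\ip{q_j}{w_i}=0$, and that $\ip{w_j}{w_i}=\kappa$ for all $i,j$. So all the $w_i$ equal one vector $w$, with $\|w\|^2=\kappa$.

Let $Q$ have columns $q_i$. The unit vectors $x_z$ and $w+aQz$ have inner product $\kappa+a^2=1$, so they coincide. The existence of $Q$ forces $n\ge D$, which proves minimality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Choose $M=O(D)$ with $\sqrt{D/M}\le\eta\delta/4$. Let $P$ be a maximal $\rho$-separated subset of $\Gamma_M$ containing the $\pm e_i$. Every unit vector is within $\rho+\delta/4\le1.05\rho$ of $P$, which is (1). Packing gives $|P|\le(1+2/\rho)^D$.

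For each $p\in P$, take a unit vector at distance $(1+\eta/2)\delta$ from $p$ and round it to a point $p'\in\Gamma_M$. Then $\delta<\|p-p'\|<(1+\eta)\delta\le2\delta$. Let $Z_0$ consist of all the points $p$ and $p'$. Points from different pairs are more than $\rho-4\delta\ge\delta$ apart, so $Z_0$ is $\delta$-separated. Since $\delta(1+2/\rho)<1/2$, the hypothesis of Lemma~\ref{lem:rigid} holds for large $D$.

That lemma gives $Z$, the bound on $N$, and property (2), which holds on all of $Z_0$. Non-degeneracy and alignment then give
\[
\eps<\|x_\ell(p)-x_m(p)\|<\|x_\ell(p)-x_\ell(p')\|=a_\ell\|p-p'\|<a_\ell(1+\eta)\delta,
\]
which is (3). For the last assertion, repeat the argument with $P=\{\pm e_1,\dots,\pm e_D\}$.
\end{proof}

\end{document}
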